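# A Reflection Proof of the Strong Fitzpatrick Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the strong Fitzpatrick inequality, with the sharp constant 1/2, for every maximal monotone operator on $\mathbb{R}^n$. The proof compares the value of one convex function at its minimizer with its value at a reflection of that minimizer. It uses no duality theorem, subdifferential calculus or surjectivity theorem. The theorems of Borwein and Dutta on perturbed and approximate solutions of monotone inclusions follow at once. For maximal monotone operators that are strongly monotone, we also prove their regularized gap function theorem and error bound in a few lines, without their assumptions of full domain and compact values.

**Keywords** Maximal monotone operator · Fitzpatrick function · gap functions · error bounds

**Mathematics Subject Classification** 47H05 · 90C30 · 49J52

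## 1 Introduction

This article concerns the problem of finding a zero of a maximal monotone operator, and the use of a gap function to measure how nearly a point solves it. Borwein and Dutta [1] obtain such a gap function from the Fitzpatrick function [2]. They label no single result as their main theorem, but their analysis of solutions rests on the *strong Fitzpatrick inequality* [1, Theorem 4.1], which is our principal target. We also treat their concluding results on strongly monotone operators [1, Theorems 5.1 and 5.2].

In [1] the inequality has constant 1/4, and its proof is referred to Borwein and Vanderwerff [3], where it depends on Fenchel duality; see also Voisei and Zălinescu [4]. The sharp constant 1/2 is known. In Hilbert space it follows by evaluating the Fitzpatrick supremum at a resolvent point, as in Carlier [5] and Bauschke, Singh and Wang [6]. Banach space versions are due to Combettes and Mayrand [7] in the reflexive case and to Yang [8] for operators of type (NI).

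The difficulty in the resolvent argument is the existence of the resolvent point, which is Minty's theorem [9]. One route to that theorem passes through Kirszbraun's intersection property, for which see Gutev [10]. A shorter one is due to Simons and Zălinescu [11]. Their argument followed by Carlier's is the simplest complete proof of the inequality that we know.

From [11] we borrow the idea of minimizing the Fitzpatrick function plus a quadratic, and the reflected minimizer occurs there too. Our contribution is to compare the values of the function at these two points. A single line then shows that the minimum is at most its own negative. This removes the sum rule, the subgradient calculation and the ordinary Fitzpatrick inequality from the proof, and Minty's theorem becomes a by-product. Remark 3.1 gives a precise comparison. In the strongly monotone case, the proof in [1] uses local boundedness, closedness of the graph, a limiting argument and Sion's minimax theorem. We replace all of these by the definition of maximality.

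Section 2 fixes notation. Section 3 proves the inequality and applies it to inclusions, Section 4 treats the strongly monotone case, and Section 5 gives examples. The Appendix adapts the main proof to reflexive Banach spaces, where we do use the sum rule.

## 2 Monotone Inclusions and Gap Functions

A map $T:\mathbb{R}^n\rightrightarrows\mathbb{R}^n$ is *monotone* iff $\langle x-y,x^*-y^*\rangle\ge0$ for all $(x,x^*)$ and $(y,y^*)$ in its graph $\operatorname{gph}T$. It is *maximal monotone* iff, in addition, no point can be added to the graph without destroying monotonicity, that is,

$$
\langle x-y,x^*-y^*\rangle\ge0\quad\forall (y,y^*)\in\operatorname{gph}T
\qquad\Longrightarrow\qquad x^*\in T(x). \tag{1}
$$

In particular, the graph is then nonempty. Its two projections are denoted by $\operatorname{dom}T$ and $\operatorname{ran}T$. We use the norm $\|(x,x^*)\|^2=\|x\|^2+\|x^*\|^2$ and write $d_A$ for the distance to a set $A$.

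The *Fitzpatrick function* of $T$ is

$$
F_T(x,x^*):=\sup_{(y,y^*)\in\operatorname{gph}T}\{\langle x,y^*\rangle+\langle y,x^*\rangle-\langle y,y^*\rangle\}.
$$

Equivalently,

$$
F_T(x,x^*)-\langle x,x^*\rangle=-\inf_{(y,y^*)\in\operatorname{gph}T}\langle x-y,x^*-y^*\rangle. \tag{2}
$$

A *gap function* for the inclusion $0\in T(x)$ is a function with values in $[0,+\infty]$ whose zeros are exactly the solutions. The one studied in [1] is

$$
G_T(x):=F_T(x,0)=\sup_{(y,y^*)\in\operatorname{gph}T}\langle y^*,x-y\rangle .
$$

For maximal monotone $T$ this is indeed a gap function. If $0\notin T(x)$, some term of the supremum is positive by (1). If $0\in T(x)$, no term is positive, and the term at $(x,0)$ vanishes.

## 3 Strong Fitzpatrick Inequality and Solutions of Inclusions

### 3.1 The Inequality

We need only the standard fact that a strongly convex function grows quadratically away from its minimizer.

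**Lemma 3.1** *Let $f$ be the supremum of a nonempty family of affine functions on $\mathbb{R}^m$, and suppose that $f$ is finite somewhere. Then $\Phi:=f+\|\cdot\|^2$ attains a finite minimum at some point $p$, and*

$$
\Phi(z)\ge\Phi(p)+\|z-p\|^2\qquad\forall z\in\mathbb{R}^m. \tag{3}
$$

**Proof:** The function $\Phi$ is lower semicontinuous, is finite somewhere, and majorizes an affine function plus $\|\cdot\|^2$. Hence it attains a finite minimum at some $p$. For $0<t<1$, convexity of $f$ and expansion of the square give

$$
\Phi(p)\le\Phi((1-t)p+tz)\le(1-t)\Phi(p)+t\Phi(z)-t(1-t)\|z-p\|^2 .
$$

Thus $\Phi(z)\ge\Phi(p)+(1-t)\|z-p\|^2$. Let $t\downarrow0$. □

**Theorem 3.1 (Strong Fitzpatrick inequality)** *Let $T:\mathbb{R}^n\rightrightarrows\mathbb{R}^n$ be maximal monotone. For all $x,x^*\in\mathbb{R}^n$ there is $(a,a^*)\in\operatorname{gph}T$ with $a+a^*=x+x^*$ and*

$$
F_T(x,x^*)-\langle x,x^*\rangle\ge\tfrac12\left(\|x-a\|^2+\|x^*-a^*\|^2\right). \tag{4}
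$$

*Consequently,*

$$
F_T(x,x^*)-\langle x,x^*\rangle\ge\tfrac12d^2_{\operatorname{gph}T}(x,x^*)\ge\tfrac12\max\{d^2_{\operatorname{dom}T}(x),\,d^2_{\operatorname{ran}T}(x^*)\}. \tag{5}
$$

**Proof:** By (1) and (2), we may translate the graph and assume that $(x,x^*)=(0,0)$. Set $\Phi:=2F_T+\|\cdot\|^2$, so that

$$
\Phi(u,u^*)=\sup_{(y,y^*)\in\operatorname{gph}T}\left\{\|u+u^*\|^2-2\langle u-y,u^*-y^*\rangle\right\}. \tag{6}
$$

By monotonicity, $\Phi(w)=\|y+y^*\|^2$ for each $w=(y,y^*)\in\operatorname{gph}T$.

Let $p=(a,a^*)$ be the minimizer given by Lemma 3.1, and consider its reflection $(-a^*,-a)$. At the reflected point, the term of (6) indexed by $w$ is

$$
\|a+a^*\|^2-2\langle a^*+y,a+y^*\rangle=\|w-p\|^2-\|y+y^*\|^2,
$$

as one sees by expanding both sides. Minimality of $p$ and (3) therefore give

$$
\boxed{\ \Phi(p)\le\Phi(-a^*,-a)=\sup_{w\in\operatorname{gph}T}\left\{\|w-p\|^2-\Phi(w)\right\}\le-\Phi(p).\ } \tag{7}
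$$

So $\Phi(p)\le0$. By (6) this implies $\langle a-y,a^*-y^*\rangle\ge0$ on the graph, and hence $p\in\operatorname{gph}T$ by (1). Now $\|a+a^*\|^2=\Phi(p)\le0$, so both vanish. Taking $z=0$ in (3) yields $2F_T(0,0)\ge\|p\|^2$, which is (4).

The first inequality in (5) follows from (4). The second holds because every $(y,y^*)\in\operatorname{gph}T$ has $y\in\operatorname{dom}T$ and $y^*\in\operatorname{ran}T$. □

This proves both parts of [1, Theorem 4.1], with 1/2 in place of 1/4. The relation $a+a^*=x+x^*$ also shows that $I+T$ is surjective, which is Minty's theorem.

**Remark 3.1 (Comparison)** In our notation, the route through [11] and [5] continues from the minimizer as follows.

i) The subdifferential sum rule gives $-p\in\partial F_T(p)$.

ii) The subgradient inequality is combined with Fitzpatrick's inequality $F_T(a,a^*)\ge\langle a,a^*\rangle$, itself derived from maximality.

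iii) Maximality is used again to place the reflected point in the graph and obtain Minty's theorem.

iv) The supremum defining $F_T$ is evaluated at the resolvent point.

In the proof above, the elementary estimate (3) does the work of both i) and iv). Step ii) gives way to the first inequality in (7), which says only that $p$ is a minimizer. Maximality is used once, at the end.

In particular, (7) holds for every monotone map with nonempty graph. It gives $\Phi(p)+\Phi(-a^*,-a)\le0$, so by convexity $\Phi(b,-b)\le0$ for $b=(a-a^*)/2$. By (6), adjoining $(b,-b)$ to the graph preserves monotonicity. Thus the same line also proves Minty's one-point extension property, without Zorn's lemma or a reduction to finite sets. ◇

### 3.2 Perturbed and Approximate Solutions

**Corollary 3.1** *Let $T:\mathbb{R}^n\rightrightarrows\mathbb{R}^n$ be maximal monotone. For every $x\in\mathbb{R}^n$ there is $(a,a^*)\in\operatorname{gph}T$ with*

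$$
\|a-x\|=\|a^*\|\le\sqrt{G_T(x)}.
$$

*In particular:*

*i) The inclusion $0\in T(y)-q$ has a solution for some $q$ with $\|q\|\le\sqrt{G_T(0)}$.*

*ii) If $G_T(x)<\varepsilon$, there is $(a,a^*)\in\operatorname{gph}T$ with $\|a-x\|<\sqrt\varepsilon$ and $\|a^*\|<\sqrt\varepsilon$.*

**Proof:** Take $x^*=0$ in Theorem 3.1. Then $a^*=x-a$, and (4) reads $\|a^*\|^2\le G_T(x)$. This gives ii), and i) follows with $x=0$ and $q=a^*$. □

Part i) is [1, Theorem 4.2] with half the bound and without the assumptions of coercivity and full domain. It is informative whenever $G_T(0)$ is finite. Part ii) is [1, Theorem 4.3] with $\varepsilon$ in place of $\varepsilon/8$, an improvement that [1] deduces from a theorem of Marques Alves and Svaiter [12].

## 4 Error Bounds for Strongly Monotone Inclusions

Given $\rho>0$, the map $T$ is *$\rho$-strongly monotone* iff $\langle x-y,x^*-y^*\rangle\ge\rho\|x-y\|^2$ for all $(x,x^*)$ and $(y,y^*)$ in its graph. Extending a construction of Nesterov and Scrimali [13], Borwein and Dutta introduce

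$$
\widehat G_T(x):=\sup_{(y,y^*)\in\operatorname{gph}T}\left\{\langle y^*,x-y\rangle+\frac\rho2\|x-y\|^2\right\}.
$$

The next result contains [1, Theorems 5.1 and 5.2]. It makes no assumption on the domain or the values of $T$.

**Theorem 4.1** *Let $T:\mathbb{R}^n\rightrightarrows\mathbb{R}^n$ be maximal monotone and $\rho$-strongly monotone.*

*i) The function $\widehat G_T$ is a gap function for $0\in T(x)$, and $\widehat G_T(x)\le\|x^*\|^2/(2\rho)$ whenever $x^*\in T(x)$.*

*ii) The inclusion has a unique solution $\bar x$, and for all $x\in\mathbb{R}^n$,*

$$
\|x-\bar x\|\le\sqrt{\frac2\rho\,\widehat G_T(x)}. \tag{8}
$$

**Proof:** i) We have $\widehat G_T\ge G_T\ge0$, and $G_T(x)>0$ when $0\notin T(x)$, as shown in Section 2. If $x^*\in T(x)$, strong monotonicity bounds each term of the supremum:

$$
\langle y^*,x-y\rangle+\frac\rho2\|x-y\|^2\le\langle x^*,x-y\rangle-\frac\rho2\|x-y\|^2\le\frac{\|x^*\|^2}{2\rho}.
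$$

Taking $x^*=0$ shows that $\widehat G_T$ vanishes at every solution.

ii) If $\bar x$ is a solution, the term $(y,y^*)=(\bar x,0)$ gives (8). Together with i), this gives uniqueness.

Existence is presupposed in [1, Theorem 5.2], but it follows from Theorem 3.1. The map $S:=\rho^{-1}T-I$ is monotone. It is maximal, since a proper monotone extension $S'$ would give the proper monotone extension $\rho(S'+I)$ of $T$. Theorem 3.1, applied to $S$ at the origin, provides $a$ with $-a\in S(a)$, that is, $0\in T(a)$. □

## 5 Related Examples

**Example 5.1 (Sharpness)** For $T=I$, the well-known computation (see [6, 8])

$$
F_T(x,x^*)-\langle x,x^*\rangle=\tfrac14\|x-x^*\|^2=\tfrac12d^2_{\operatorname{gph}T}(x,x^*)
$$

shows that the constant in the first inequality of (5) cannot be increased. For $T=\rho I$ we have

$$
\widehat G_T(x)=\sup_y\frac\rho2\left(\|x\|^2-\|y\|^2\right)=\frac\rho2\|x\|^2,
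$$

so both bounds in Theorem 4.1 are equalities. ◇

**Example 5.2 (Restricted domain)** Let $\operatorname{gph}T=\{0\}\times\mathbb{R}^n$. This map is maximal monotone and $\rho$-strongly monotone for every $\rho>0$. It has neither full domain nor compact values, so it is covered by Theorem 4.1 but not by [1, Theorem 5.1]. Here $\widehat G_T(0)=0$ and $\widehat G_T(x)=+\infty$ for $x\ne0$. Thus the finiteness given by Theorem 4.1 i) need not extend beyond $\operatorname{dom}T$. ◇

## Appendix

Theorem 4.1 of [1] is stated in $\mathbb{R}^n$, with a comment that it holds in reflexive spaces. We show that the comparison (7) proves (5) there as well. We use the Moreau–Rockafellar sum rule (see [3]): if $f$ is proper and convex on a Banach space, and $j$ is finite, convex and continuous, then $\partial(f+j)=\partial f+\partial j$.

**Proposition A.1** *The inequalities (5) hold for every maximal monotone $T:X\rightrightarrows X^*$ on a real reflexive Banach space $X$.*

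**Proof:** As before, it suffices to prove the first inequality at the origin. Identify $X\times X^*$ isometrically with its dual through the pairing

$$
[(u,u^*),(y,y^*)]:=\langle u,y^*\rangle+\langle y,u^*\rangle .
$$

By (2) and monotonicity, $F_T(y,y^*)=\langle y,y^*\rangle$ on the graph. The function $\Phi:=2F_T+\|\cdot\|^2$ is proper, coercive and weakly lower semicontinuous, so it has a minimizer $p=(a,a^*)$.

The sum rule gives $r\in\partial F_T(p)$ with $-r\in\partial(\frac12\|\cdot\|^2)(p)$. The latter inclusion means that $\|r\|=\|p\|$ and $[r,p]=-\|p\|^2$. Hence

$$
F_T(r)=\sup_{w\in\operatorname{gph}T}\{[r,w]-F_T(w)\}\le-\|p\|^2-F_T(p),
$$

and so $\Phi(p)\le\Phi(r)\le-\Phi(p)$. Thus $F_T(p)\le-\frac12\|p\|^2\le\langle a,a^*\rangle$, and $p\in\operatorname{gph}T$ by (2) and (1). Finally,

$$
F_T(0,0)\ge-\langle a,a^*\rangle=-F_T(p)\ge\tfrac12\|p\|^2\ge\tfrac12d^2_{\operatorname{gph}T}(0,0). \qquad\square
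$$

## References

1. Borwein, J. M.; Dutta, J.: Maximal monotone inclusions and Fitzpatrick functions. J. Optim. Theory Appl. 171, 757–784 (2016)
2. Fitzpatrick, S.: Representing monotone operators by convex functions. Proc. Centre Math. Anal. Austral. Nat. Univ. 20, 59–65 (1988)
3. Borwein, J. M.; Vanderwerff, J. D.: Convex Functions: Constructions, Characterizations and Counterexamples. Cambridge University Press (2010)
4. Voisei, M. D.; Zălinescu, C.: Strongly-representable monotone operators. J. Convex Anal. 16, 1011–1033 (2009)
5. Carlier, G.: Fenchel–Young inequality with a remainder and applications to convex duality and optimal transport. SIAM J. Optim. 33, 1463–1472 (2023)
6. Bauschke, H. H.; Singh, S.; Wang, X.: On Carlier's inequality. J. Convex Anal. 30, 499–514 (2023)
7. Combettes, P. L.; Mayrand, J. N.: Lower bounds on the Haraux function. J. Approx. Theory 315, 106284 (2026)
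8. Yang, W.: Sharp lower bounds on the Haraux function beyond reflexivity. arXiv:2608.13139 (2026)
9. Minty, G. J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. 29, 341–346 (1962)
10. Gutev, V.: Kirszbraun's intersection property and nonexpansive extensions. arXiv:2610.28862 (2026)
11. Simons, S.; Zălinescu, C.: A new proof for Rockafellar's characterization of maximal monotone operators. Proc. Amer. Math. Soc. 132, 2969–2972 (2004)
12. Marques Alves, M.; Svaiter, B. F.: Brøndsted–Rockafellar property and maximality of monotone operators representable by convex functions in non-reflexive Banach spaces. J. Convex Anal. 15, 693–706 (2008)
13. Nesterov, Y.; Scrimali, L.: Solving strongly monotone variational and quasi-variational inequalities. Discrete Contin. Dyn. Syst. 31, 1383–1396 (2011)
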